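# Linear Economies with Private Information Whose Equilibria Cannot Be Learned

Claude

*Autonomous unpublished manuscript*

We ask whether rational expectations equilibria with hidden state variables and private information can always be learned or computed when agents condition on their entire histories. The models are linear, with finitely many types of agents, rational coefficients, and Gaussian shocks. Equilibria are stationary and linear. We prove that a subset of $[0,1]$ is the set of equilibrium responses of a price to a shock in some such model if and only if it is effectively analytic. Consequently there is an economy that has equilibria, all with the same price process, to which no algorithmic learning scheme converges with positive probability. Existence of an equilibrium is $\Sigma^1_1$-complete, and existence of a finite-order ARMA equilibrium is undecidable. The economies are specially constructed and have many types. In each of them, however, every type's observations have innovations of full rank, and equilibrium under full information is unique.

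## I. Introduction

This paper determines how complicated the equilibria of linear models with private information can be. Marcet and Sargent (1989) gave conditions under which differently informed agents who fit vector autoregressions of fixed order converge to a limited information equilibrium. Their further aim was to reach and to compute equilibria like Townsend's (1983), in which agents condition on infinite histories of endogenous variables. For Townsend's model they proposed two routes: lengthen the autoregressions, or let agents fit autoregressive moving average (ARMA) models. Later work has identified models in which a finite state suffices and others in which it does not.¹ An infinite state, however, is compatible with both learning and computation by successive approximation.

We show that no route works for the class of linear models as a whole. The main proposition characterizes the subsets of $[0,1]$ that can occur as the set of equilibrium values of one regression coefficient. They are the effectively analytic sets. One such set consists of a single number whose digits list the true sentences of arithmetic. In the corresponding economy, equilibria exist and agree on the price process. Yet agents reach that process with probability zero under every learning algorithm, even one designed for this economy and given all its shocks.

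This requires more than the uncomputability results previously obtained for economic equilibria.² A learning scheme need never announce that it has finished, so it can converge to an uncomputable limit. We need an equilibrium that no finite number of limiting operations can reach, and we must produce it from finitely many linear equations and conditional expectations.

Section II presents the model and the results. Section III shows that signal extraction can impose any polynomial equations on moving average coefficients. Section IV uses such equations to run a computer program along the frequency axis. Invertibility of a signal then forces the program to pass a test infinitely often.³ Section V describes extensions and limits. Three analytic lemmas are proved in the Appendix.

> ¹ Sargent (1991) implemented the ARMA proposal. Kasa (2000) and Pearlman and Sargent (2005) solved versions of Townsend's model with a finite state. Huo and Takayama (2024) obtain finite-state equilibria when signals are ARMA processes and show that this can fail when information is endogenous. Makarov and Rytchkov (2012) and Chahrour and Jurado (2024) prove that the state is infinite-dimensional in particular models. On noninvertible signals, see Futia (1981) and Rondina and Walker (2021).
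>
> ² The closest result is Spear's (1989). For economies described by general recursive functions, he shows that incomplete information rules out a general procedure for learning equilibrium. Richter and Wong (1999) construct a computable exchange economy with no computable equilibrium. Datta (2003) proves a finite-dimensional representation theorem: every real algebraic variety arises as the set of totally mixed Nash equilibria of a game.
>
> ³ Several ingredients are borrowed. The relation between real and imaginary parts of a filter is that of Bode (1945). Simulation of machines by differential equations goes back at least to Branicky (1995). The connection between infinite recurrence and the class $\Sigma^1_1$ is taken from Harel (1986).

## II. The Model and a Representation Proposition

Let $\epsilon_t$ be a finite-dimensional, independent, standard normal sequence. There are $J$ types of agents, and $m_t$ is the vector of their forecasts. The state obeys

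$$z_t=Az_{t-1}+Bm_{t-1}+C\epsilon_t, \tag{1}$$

where $A,B,C$ have rational entries. Type $j$ observes the subvector $z_{jt}=e_jz_t$ and forecasts its first coordinate $y_{jt}$ one period ahead. These data define an *economy*.

**Definition.** An *equilibrium* is a pair $(z,m)$ of one-sided, square-summable moving averages of $\epsilon$ that satisfies (1) and

$$m_{jt}=E(y_{j,t+1}\mid z_{jt},z_{j,t-1},\ldots),\qquad j=1,\ldots,J. \tag{2}$$

It is an *ARMA equilibrium* if all its transfer functions are rational functions.

If type $j$ used the rule $m_{jt}=\beta_jz_{jt}$, the law of motion would be $z_t=T(\beta)z_{t-1}+C\epsilon_t$, where $T(\beta)=A+\sum_jB_j\beta_je_j$ and $B_j$ is column $j$ of $B$. Thus (1) is the model of Marcet and Sargent with $J$ types and an affine operator $T$. Condition (2) replaces their first-order autoregressions by infinite ones.

We call an economy *regular* if it has three properties:

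- $A$ is nilpotent.
- Each $e_jC$ has full row rank.
- When all types are also told the history of shocks, there is exactly one equilibrium, and it is a finite moving average.

The second property makes every type's regressors noncollinear at every lag length.

Call the first coordinate of $z_t$ the price $p_t$, and designate one shock $\epsilon_{1t}$. Let $\Theta$ be the set of values taken by

$$\theta=E\,p_t\epsilon_{1,t-1}$$

across equilibria. If information is exogenous, the equilibrium conditions are affine, so $\Theta$ is empty, a point, or the line. If information is endogenous but the lag length is fixed, the conditions are semialgebraic. Then existence is decidable and $\Theta$ is a finite union of points and intervals (Tarski 1951). Our results concern endogenous information combined with unlimited memory.

We need two notions from logic. A relation among integers and real sequences is *arithmetical* if it is built from computably listed unions of rational open boxes by finitely many Boolean operations and quantifiers over integers. A set $X\subset\mathbb R$ is *effectively analytic*, or $\Sigma^1_1$, if there is a computable list of rational open intervals $I_l$ and finite strings of natural numbers $\sigma_l$ such that

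$$\theta\in X\iff \exists\alpha\in\mathbb N^{\mathbb N}\ \ \forall l:\ \ \theta\notin I_l\ \text{ or }\ \alpha\text{ does not begin with }\sigma_l. \tag{3}$$

These sets are exactly the projections of arithmetical subsets of $\mathbb R\times\mathbb R^{\mathbb N}$. Some are not Borel. Among the $\Sigma^1_1$ sets of integers are *complete* ones, to which all the others computably reduce, and these are not arithmetical. See Rogers (1967, chap. 16) and Moschovakis (2009, chap. 3).

**Proposition 1.** *For $X\subset[0,1]$ the following are equivalent.*

i) *$X$ is effectively analytic.*

ii) *$X=\Theta$ for some economy.*

iii) *$X=\Theta$ for a regular economy in each of whose equilibria $p_t=\theta\epsilon_{1,t-1}$.*

Statement iii plainly implies ii. To see that ii implies i, describe $(z,m)$ by its moving average coefficients. Square summability and (1) are arithmetical conditions on them. Condition (2) says that each forecast error is orthogonal to the type's current and past observations, and that the forecast is a mean square limit of finite rational combinations of those observations. Both conditions are arithmetical. Hence $\Theta$ is a projection of an arithmetical set. Sections III and IV prove that i implies iii.

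We turn to learning. Start (1) from a rational $z_0$, and let forecasts be functions of the shocks and of auxiliary independent normal draws. Call a sequence of random variables $b_t$ *arithmetical* if the relation "$b_t>q$," among $t$, the rational $q$, and the draws, agrees almost surely with an arithmetical relation. A *learning scheme* is any specification of the forecasts that is arithmetical.

This covers every finite program that calculates forecasts from data and rational constants by computable operations and exact comparisons of real numbers. Indeed, "$m_{jt}>q$" is then a union over the program's finite execution paths. Examples are recursive least squares with a semialgebraic projection facility defined over the rationals, autoregressions with a computable schedule of lag lengths, and recursive ARMA estimators.

**Proposition 2.** *There are a regular economy and a number $\theta^*$ with the following properties.*

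i) *Equilibria exist, and $p_t=\theta^*\epsilon_{1,t-1}$ in all of them.*

ii) *No arithmetical sequence converges to $\theta^*$ with positive probability.*

iii) *Under every learning scheme,*

$$P\Big[\tfrac1t\sum_{s=1}^tp_s\epsilon_{1,s-1}\to\theta^*\Big]=0,\qquad P\Big[\tfrac1t\sum_{s=1}^t(p_s-\theta^*\epsilon_{1,s-1})^2\to0\Big]=0 .$$

*Proof.* Let $\mathcal T$ be the set of positive integers that code true sentences of first-order arithmetic, and put $\theta^*=\sum_{n\in\mathcal T}4^{-n}$. By Tarski's undefinability theorem, $\mathcal T$ is not arithmetical. But it is the only set that satisfies the inductive clauses defining truth, and satisfying those clauses is an arithmetical property of a set. Hence $\{\theta^*\}$ is effectively analytic, and proposition 1 gives statement i.

For ii we adapt an argument of de Leeuw et al. (1956) and Sacks (1969). If events $R_n$ are arithmetical uniformly in $n$, then the relation "$P(R_n)>q$" is arithmetical. For computable unions of boxes, this holds because the probability is the supremum of a computable sequence. The general case follows by induction on the number of quantifiers, using complements and increasing limits of finite unions.

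Let $b=\lim b_t$ where the limit exists. Suppose that $P(b=\theta^*)>c$ for some rational $c>0$. Choose a rational open interval $I\ni\theta^*$ with $P(b\in I,\ b\ne\theta^*)<c$. For rational $q$,

$$q<\theta^*\iff P(b\text{ exists},\ b\in I,\ b>q)>c .$$

The right side is arithmetical in $q$. So are the base-four digits of $\theta^*$, a contradiction.

The first average in iii is an arithmetical sequence, so ii applies to it. By the Cauchy–Schwarz inequality and the law of large numbers, the second event in iii almost surely implies the first. ∎

Statement iii concerns outcomes, so it does not depend on how beliefs are parameterized. Statement ii applies to the model builder as well. No algorithmically selected sequence of finite-lag or ARMA approximations has price coefficients that converge to the equilibrium value.

The next result rules out an effective counterpart of the existence test of Blanchard and Kahn (1980). It also rules out a test for whether the infinite regress of forecasts has a finite state.

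**Proposition 3.**

i) *Existence of an equilibrium is $\Sigma^1_1$-complete. This holds even within a family of regular economies that differ only in one entry of $A$.*

ii) *No algorithm decides, given a regular economy known to have an equilibrium, whether it has an ARMA equilibrium.*

## III. A Model That Solves Equations in Filters

A *filter* is a power series $f(\zeta)$ with real, square-summable coefficients. It is *bounded* if it is bounded on the unit disk. We identify it with its boundary values and write $L$ for the lag operator. For an even integrable function $\phi$, put

$$\mathcal H\phi(\zeta)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{e^{i\omega}+\zeta}{e^{i\omega}-\zeta}\,\phi(\omega)\,d\omega .$$

A nonzero filter is *outer* if $f=\pm\exp\mathcal H(\log|f|)$. We use three classical facts (see Garnett 1981).

- For a scalar white noise $\epsilon$, the history of $f(L)\epsilon$ spans the history of $\epsilon$ if and only if $f$ is outer (Beurling).
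- A positive even function that is bounded and bounded away from zero equals $|h|^2$ for a bounded filter $h$. If the function is rational, $h$ can be chosen rational (Szegő; Fejér–Riesz).
- The projection $P_+$ that deletes negative Fourier coefficients preserves Hölder continuity (Privalov). Thus every real, even, Hölder continuous function on the circle is the real part of a bounded filter.

A *filter system* is a finite list of conditions on unknown filters $f=(f_1,\ldots,f_n)$. Each condition has one of three forms:

(a) $P(\zeta,f)=0$;

(b) $\sum_k|P_k(\zeta,f)|^2=\sum_k|Q_k(\zeta,f)|^2$ almost everywhere on the circle;

(c) $1+\zeta f_i$ is outer.

Here $P,P_k,Q_k$ are polynomials with rational coefficients.

**Lemma 1.** *From a filter system one can compute a regular economy and linear combinations $r_1,\ldots,r_n$ of its forecasts, with $p_t=r_{1,t-1}$, such that:*

i) *In every equilibrium, $r_i=f_i(L)\epsilon_1$ for a solution $f$ of the system.*

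ii) *Every bounded solution arises in this way. It arises from an ARMA equilibrium if its filters are rational.*

*Proof.* We first simplify the system. By adding unknowns that are polynomials in $\zeta$ and the old ones, we may assume that each equation (a) is either affine over $\mathbb Q[\zeta]$ or a product $f_i=f_jf_k$. We may also assume that each $P_k$ and $Q_k$ is a single unknown.

Next we replace (b) by conditions of the form

(b′) $|f_{i_1}|^2+\cdots+|f_{i_l}|^2$ is constant.

Let $\Delta$ be the difference of the two sides of (b). Add $|h|^2$ to both sides, with $h$ a new unknown, and require each side to be constant. Do the same, with another new unknown, after multiplying every $P_k$ and $Q_k$ by $1-\zeta$. Then $\Delta$ and $|1-\zeta|^2\Delta$ are both constant, so $\Delta=0$. Conversely, spectral factorization extends bounded solutions to bounded solutions and preserves rationality.

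*A rank condition.* Write $[s^t]$ for the closed linear span of $s_t,s_{t-1},\ldots$, and $\hat s_k$ for the transfer function from shock $k$ to $s$. For scalar processes $c$ and $s$,

$$c_t\in[s^t,c^{t-1}]\quad\Longrightarrow\quad \hat c_k\hat s_l=\hat c_l\hat s_k\ \text{ for all }k,l. \tag{4}$$

Indeed, the hypothesis gives polynomials $a_n,b_n$ with $\hat c=\lim(a_n\hat s+\zeta b_n\hat c)$ locally uniformly in the disk. So $D=\hat c_k\hat s_l-\hat c_l\hat s_k$ satisfies $D=\lim\zeta b_nD$. If $D\neq0$, its lowest nonzero Taylor coefficient contradicts this.

*Four devices.* Begin with base shocks $\epsilon_0,\epsilon_1,\ldots,\epsilon_R$, where $R\ge2$ is at least the length of every sum (b′). We add types in stages. At a given stage, an *expression* is a finite rational combination of current and lagged base shocks and of current and lagged forecasts introduced earlier. A stage may introduce one new shock $\xi$. Shocks introduced before it are *old*.

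We check inductively that, in any equilibrium of the finished economy, a forecast loads only on shocks introduced at or before its own stage. In particular, expressions load only on old shocks. In each device, $c$ is an expression and the new types forecast the variable $\tau$.

*Device 1: a pair of forecasters.* An uninformed type observes only $\tau$ and makes the forecast $m'$. An informed type observes $\tau$ and all old shocks and makes the forecast $m$. Put

$$\tau_t=\xi_t+\eta_{t-1},\qquad \eta_t=m_t-m'_t+c_t. \tag{5}$$

The informed type knows $m_t$, $m'_t$, and $c_t$, and therefore knows $\eta_t$. Hence $m=\eta$, which gives $m'=c$.

That type also knows $\xi_t=\tau_t-\eta_{t-1}$. Let $\tilde\tau$ be $\tau$ with its loadings on old shocks deleted. Then $\xi_t\in[\tilde\tau^t]$, and (4) shows that $\tilde\tau$ loads only on $\xi$. This verifies the inductive claim, which is immediate for the other three devices.

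Finally, $c_t=m'_t\in[\tau^t]$, while $\hat c_\xi=0$ and $\hat\tau_\xi(0)=1$. By (4), $c=0$.

Conversely, suppose that $c=0$. Let $\eta$ be any serially uncorrelated one-sided moving average of base shocks, possibly zero. Then $\tau$ is white noise, and $m=\eta$, $m'=0$ satisfy (2).

The device therefore has two uses. It *imposes* the equation $c=0$. When $c$ is the zero expression, it *supplies* a process $\eta$ that can be any white noise in the base shocks.

*Device 2: proportionality.* A type observes $\tau=\xi+Lc$ and $s$, where $s$ is a nonzero rational combination of current base shocks plus a lagged expression. Use device 1 to impose that this type's forecast equals $c$. Then $c_t\in[s^t,\tau^t]$. Projecting on the old shocks gives $c_t\in[s^t,c^{t-1}]$, so the identities in (4) hold. Conversely, if $c=f(L)s$ with $f$ bounded, then $c_t\in[s^t]$, and the forecast does equal $c$.

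*Device 3: whiteness.* A type observes only $\tau=\xi+Lc$. Impose that its forecast is zero. This holds exactly when $c$ has constant spectral density.

*Device 4: invertibility.* A type observes only $\tau=\epsilon_1+Lc$. Impose that its forecast equals $c$. When $c=f(L)\epsilon_1$, this holds exactly when $\epsilon_{1t}\in[\tau^t]$, that is, when $1+\zeta f$ is outer.

*Assembly.* For each unknown $i$ and each $k=1,\ldots,R$, let $r_{ik}$ be the sum of two processes supplied by device 1. Apply device 2 to $(c,s)=(r_{ik},\epsilon_k)$. For $k\geq2$, apply it also to $(r_{i1}+r_{ik},\,\epsilon_1+\epsilon_k)$. These applications force

$$r_{ik}=f_i(L)\epsilon_k$$

for a filter $f_i$ that does not depend on $k$. Put $r_i=r_{i1}$.

Any bounded $f_i$ is attainable. Choose a bounded filter $h$ with $|f_i|^2+|h|^2$ constant, and let the two supplied white noises be $\tfrac12(f_i(L)\epsilon_k\pm h(L)\epsilon_0)$.

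We now impose the conditions of the system.

- For $q_0+\sum q_if_i=0$, use device 1 with $c=q_0(L)\epsilon_1+\sum q_i(L)r_{i1}$.
- For $f_i=f_jf_k$, use device 2 with $c=Lr_{i1}+r_{j2}$ and $s=Lr_{k1}+\epsilon_2$. Identity (4) reads $\zeta f_i=\zeta f_jf_k$. Conversely, the product equation gives $c=f_j(L)s$.
- For (b′), use device 3 with $c=r_{i_11}+\cdots+r_{i_ll}$.
- For (c), use device 4 with $c=r_{i1}$.

This proves i and ii, since every process in the equilibrium constructed from a rational solution has a rational transfer function.

*Regularity.* Let $z_t$ list $p_t$, the observed variables, the current shocks, and enough lagged shocks and forecasts. Then (1) holds with $A$ nilpotent. In each device the observed variables load on linearly independent combinations of current shocks, so $e_jC$ has full row rank.

If everyone knows the shocks, (5) gives $m=m'=\eta$, and hence $m=m'=c$. The forecast in each other device also equals $c$. Induction on the stages yields a unique equilibrium, which is a finite moving average. ∎

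Under full information these economies also pass the stability test of Marcet and Sargent. Suppose that all types regress on one finite list of current and lagged shocks. The map $S$ from perceived to actual regression coefficients is then affine. Its linear part is block triangular by stages, with diagonal blocks zero or $\left(\begin{smallmatrix}I&-I\\I&-I\end{smallmatrix}\right)$, and so is nilpotent. Therefore $\dot\beta=S(\beta)-\beta$ is globally stable.

*Proof of proposition 3(ii).* Denef (1978) proved that no algorithm decides whether a polynomial $P\in\mathbb Z[\zeta,X_1,\ldots,X_n]$ has a zero in $\mathbb R(\zeta)^n$. Given $P$ of degree $d$ in the $X$'s, consider the filter system

$$|b|^2=1,\qquad g=b(1+\zeta h),\qquad (k^2-2-\zeta)\,g^dP(\zeta,f_1/g,\ldots,f_n/g)=0 .$$

It has a bounded solution with $k=\sqrt{2+\zeta}$, so the economy of lemma 1 has an equilibrium.

In a rational solution, $g\ne0$ and $k^2\neq2+\zeta$, so $P$ has a zero in $\mathbb R(\zeta)^n$. Conversely, any such zero can be written as $f/g$ with polynomials $f_i$ and $g=\zeta^l(1+\zeta h)$. This gives a bounded rational solution with $k=0$. Thus the economy has an ARMA equilibrium exactly when $P$ has a zero. ∎

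## IV. A Model That Runs a Program

A *frequency system* has finitely many unknown filters and finitely many unknown real measurable functions of $\omega\in(0,\pi)$. It may contain conditions (c) and *pointwise conditions*, which must hold almost everywhere. A pointwise condition is built with "and" and "or" from weak polynomial inequalities with rational coefficients. The variables are $\cos\omega$, $\sin\omega$, the real unknowns, and the real and imaginary parts of the filters at $e^{i\omega}$. For example, $\operatorname{Im}f=0$ makes the filter $f$ a real constant.

Call a function $a$ *tame* if $(\sin\omega)^\rho a(\omega)$ is uniformly Hölder continuous on $(0,\pi)$ for every $\rho>0$. The Hölder exponent may depend on $\rho$. Tameness is preserved by sums, products, and $a\mapsto|a|^{1/2}$. A solution is *tame* if its filters are bounded and if its real unknowns and the real and imaginary parts of its filters are tame.

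**Lemma 2.** *Every frequency system can be converted into a filter system with additional unknown filters. Each solution of the filter system yields a solution of the frequency system. Each tame solution of the frequency system comes from a bounded solution of the filter system. The original filters are unchanged in both directions.*

The program will use the following variable $x$ as its time:

$$\nu=\tan(\omega/2),\qquad x=-\frac2\pi\log\nu .$$

Thus $x\to\infty$ as $\omega\to0$. We regard functions of $\omega$ as functions of $\nu$ or $x$ without changing notation. Lipschitz functions of $x$ are tame (see the Appendix).

Let $\chi=\max(\cos\omega,0)$. This function is Lipschitz in $x$, vanishes for $x\le0$, and tends to one as $x\to\infty$. For $|a|\le\chi$, define

$$Ka=\frac2\pi\int_0^1\frac{a(\nu')}{\nu+\nu'}\,d\nu'=\int_0^\infty\frac{a(y)}{1+e^{-\pi(x-y)/2}}\,dy .$$

The function $Ka$ is 1-Lipschitz in $x$, and it approximates the integral of $a$:

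$$\Big|Ka(x)-\int_0^xa\Big|\le\int_0^\infty e^{-|x-y|}|a(y)|\,dy. \tag{6}$$

**Lemma 3.** *There is a frequency system in $a$, $b$, and auxiliary unknowns, all of whose solutions satisfy $|a|\le\chi$ and $b=Ka$. Every tame $a$ with $|a|\le\chi$ extends to a tame solution.*

**Lemma 4.** *There is a frequency system in $q$ and auxiliary unknowns with the following properties. It has no solution in which $q<0$ almost everywhere near $\omega=0$. Every tame $q$ that is nonnegative on intervals $[\omega_n,2\omega_n]$ with $\omega_n\downarrow0$ extends to a tame solution.*

We now complete the proof of proposition 1. Fix $X\subset[0,1]$ of the form (3). By lemmas 1 and 2, it suffices to construct a frequency system whose first filter is a constant $\theta\in[0,1]$ and which has two properties. Every solution must have $\theta\in X$, and every $\theta\in X$ must occur in a tame solution.

*Step 1. The program.* A nondeterministic counter machine has finitely many states, counters that start at zero, and instructions $d=1,\ldots,D$. Each instruction leads from one state to another. It may also increment a counter, decrement a positive counter, or require that a counter be zero. Such machines carry out any algorithm (Minsky 1967). They guess natural numbers by choosing when to leave a loop.

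Use a machine that does the following for $n=1,2,\ldots$. It guesses $\alpha_n$ and $k$. It stops if, for some $l\le n$,

$$(\alpha_1,\ldots,\alpha_n)\text{ begins with }\sigma_l\quad\text{and}\quad\Big[\frac{k-2}n,\frac{k+2}n\Big]\subset I_l .$$

Otherwise it executes instruction 1, the *checkpoint*, with $n$ and $k$ in two designated counters. Instruction 1 is used nowhere else.

If $\theta\in X$, choose $\alpha$ as in (3) and $k=\lfloor n\theta\rfloor$. This gives a run with infinitely many checkpoints and $|n\theta-k|\le1$ at each.

Conversely, a run with infinitely many checkpoints and $|n\theta-k|<2$ at each proves that $\theta\in X$. For if $\theta\in I_l$ and the guessed $\alpha$ began with $\sigma_l$, the machine would stop for large $n$.

Let $F_d$ count the executions of instruction $d$ in a finite run. Each counter is an integer linear function of $F$. The indicator of being in a given state is its initial value plus entries minus exits, so it is an integer affine function of $F$. Hence instruction $d$ can be executed next exactly when $\Lambda(F)\ge0$ for a finite list of integer affine functions $\Lambda$, which we call its *guards*. Give the checkpoint the two further guards

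$$1\pm\big(\theta\,n(F)-k(F)\big).$$

For an integer guard, $\Lambda(F)>-1$ is the same as $\Lambda(F)\ge0$. For the two further guards together, it says that $|n\theta-k|<2$.

We will represent each execution of $d$ by a full turn of a dial with approximate angle $u_d$. For a guard $\Lambda(F)=\lambda_0+\sum_l\lambda_lF_l$ of $d$, define the *test*

$$\sum_l\lambda_lu_l+\bar\pi(2\lambda_0+1-\lambda_d)\ge0, \tag{7}$$

where $\bar\pi$ is a rational approximation to $\pi$. Suppose that dial $d$ is about halfway through a turn and the others are near whole turns:

$$|u_l-2\pi F_l-\pi 1_{\{l=d\}}|\le6\delta\quad\text{for all }l. \tag{8}$$

Fix $\bar\pi$ close enough to $\pi$ and a small enough rational $\delta\in(0,1/10]$. Then, for all guards and all $\theta\in[0,1]$, the left side of (7) differs from $2\pi(\Lambda(F)+\frac12)$ by less than $\pi$. Under (8), therefore,

$$\Lambda(F)\ge0\ \Longrightarrow\ (7)\ \Longrightarrow\ \Lambda(F)>-1. \tag{9}$$

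*Step 2. A decreasing gain.* The operator $K$ integrates only approximately, so we slow the dials until their errors are summable. Choose an integer $N>2$ with $12/(N-2)\le\delta$. Using lemma 3, impose

$$g=\frac1{N+K\chi},\qquad\gamma=\chi g .$$

Since $K\chi$ is nonnegative and 1-Lipschitz, $g(y)\le g(x)(1+|x-y|)$. By (6),

$$|a|\le\gamma\quad\Longrightarrow\quad\Big|Ka(x)-\int_0^xa\Big|\le4g(x). \tag{10}$$

This holds for complex $a$ as well. Also $|K\chi-Y|\le2$, where $Y(x)=\int_0^x\chi$. Changing variables to $Y$ gives

$$\int_0^\infty\gamma=\infty,\qquad\int_0^\infty\gamma g\le\frac1{N-2}. \tag{11}$$

*Step 3. The dials.* For each instruction take real unknowns $v,u$ and complex unknowns $a,w$, the latter being pairs of real unknowns. Impose

$$0\le v\le\gamma,\quad|a|\le\gamma,\quad u=Kv,\quad w=1+Ka,\quad|a-ivw|\le4\gamma g. \tag{12}$$

In any solution, put $U=\int_0^xv$ and $W=1+\int_0^xa$. By (10) and (12), $|W'-ivW|\le8\gamma g$. Integrating the derivative of $We^{-iU}$ and using (11) gives $|W-e^{iU}|\le8/(N-2)$. Applying (10) again,

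$$|u-U|\le\delta,\qquad|w-e^{iU}|\le\delta. \tag{13}$$

The true angle $U$ is Lipschitz and nondecreasing, and it vanishes for $x\le0$.

Conversely, let $v$ be any Lipschitz function with $0\le v\le\gamma$, and put $a=ive^{iU}$. Then $W=e^{iU}$, and (10) gives the last inequality in (12). All these functions are Lipschitz, so the solution is tame.

*Step 4. The remaining conditions.* Add to the system:

- (A) For $d\ne l$, either $|w_d-1|\le\delta$ or $|w_l-1|\le\delta$.
- (B) For each $d$, either $|w_d+1|\ge2\delta$ or all the tests of $d$ hold.
- (C) Two copies of the system of lemma 4, one with $q=\operatorname{Re}w_1-\frac12$ and one with $q=-\operatorname{Re}w_1-\frac12$.

*Step 5. Every solution has $\theta\in X$.* Take the continuous versions of $u_d$ and $w_d$ given by (12). Conditions (A) and (B) are closed, so they hold at every $x$.

Say that $d$ *fires* whenever $U_d$ reaches a new odd multiple of $\pi$. A bounded interval contains only finitely many firings.

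When $d$ fires, (13) gives $|w_d+1|\le\delta$. By (A) and (13), every other angle $U_l$ is then within $\pi\delta$ of a multiple $2\pi F_l$. In particular, no two instructions fire together. Since $U_l$ is continuous and nondecreasing, $F_l$ is the number of earlier firings of $l$. Similarly $U_d=2\pi F_d+\pi$, where $F_d$ counts the earlier firings of $d$.

Thus (8) holds. By (B) and (9), $\Lambda(F)>-1$ for every guard of $d$. By induction, the firings in their order form a run of the machine, with $|n\theta-k|<2$ at each checkpoint.

If $U_1$ were bounded, it would converge, and $\operatorname{Re}w_1$ would eventually stay within $2\delta$ of a constant. One of the two functions $q$ in (C) would then be negative near $\omega=0$, contrary to lemma 4. So the run has infinitely many checkpoints, and step 1 gives $\theta\in X$.

*Step 6. Every $\theta\in X$ occurs in a tame solution.* Take a run $d_1,d_2,\ldots$ with infinitely many checkpoints in which every executed instruction has nonnegative guards. Let $\Gamma(x)=\frac12\int_0^x\gamma$, which tends to infinity by (11). On the interval where $2\pi(s-1)\le\Gamma\le2\pi s$, put

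$$v_{d_s}=\tfrac12\gamma\,(1-\cos\Gamma),$$

and set the other $v_d$ to zero. These functions are Lipschitz and lie between $0$ and $\gamma$. On the $s$th interval, dial $d_s$ makes exactly one turn while the others rest at multiples of $2\pi$. Step 3 provides a tame solution of (12), and (13) gives (A).

If $|w_d+1|<2\delta$, then $U_d$ is within $3\pi\delta/2<5\delta$ of an odd multiple of $\pi$. So $d$ is the instruction under way, and (8) holds with $F$ counting the completed instructions. By (9) its tests hold, which gives (B).

Finally, $U_1$ passes through every positive multiple of $\pi$, and its slope is at most $1/N\le\delta$. So there are arbitrarily late intervals of length one in $x$ on which $\operatorname{Re}w_1\ge\frac12$, and others on which $\operatorname{Re}w_1\le-\frac12$. Every sufficiently late interval of length one contains a frequency band $[\omega,2\omega]$. Lemma 4 gives a tame solution of (C). This proves proposition 1. ∎

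*Proof of proposition 3(i).* The description of equilibrium following proposition 1 is arithmetical uniformly in the economy, so existence is $\Sigma^1_1$. Let $Z$ be a $\Sigma^1_1$-complete set of positive integers, and build the economy above for $X=\{1/n:n\in Z\}$. Add one more copy of device 1, with $c=r_1-\epsilon_1/n$. The resulting economy is regular, and it has an equilibrium exactly when $n\in Z$. The number $n$ enters only through the coefficient on $\epsilon_{1,t-1}$ in the last equation (5). ∎

## V. Extensions

Sunspots do not help. Additional white noises that are absent from (1) can be treated as shocks introduced after the last stage of lemma 1. The induction there shows that no forecast loads on them, so the constructed economies keep the same equilibria.

Nor does the restriction to rational initial beliefs matter much. Finitely many real parameters of a learning program can be treated as additional random draws. By Fubini's theorem, proposition 2(iii) then holds for Lebesgue almost every value of those parameters.

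The results have limits. The economies are large, and device 1 relies on exact coefficients, so the propositions do not describe generic economies or Townsend's own model. They concern exact equilibrium and leave open learning to within a fixed tolerance. In proposition 2 the price process is unique, but the other variables are not. We do not know whether two types of agents suffice.

Convergence results for fixed lag lengths are unaffected, as are solution methods for particular models. A general result for infinite histories, however, needs further economic restrictions. Linearity, Gaussian shocks, nonsingular innovations, determinacy and stability under full information, and existence of an equilibrium do not together ensure that any equilibrium can be learned.

## Appendix

**A criterion for tameness.** Suppose that $a$ is locally Lipschitz and that, for some $k\ge0$,

$$a=O(1+|\log\sin\omega|),\qquad da/d\omega=O((\sin\omega)^{-k}).$$

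Then $a$ is tame. To see this, let $h=(\sin\omega)^\rho a$, and let $s$ be the distance from $\omega$ to $\{0,\pi\}$. Then $h=O(s^{\rho/2})$ and $h'=O(s^{-k-2})$. Take two points at distance $t\le1$. If both have $s\ge t^{1/(2k+4)}$, the values of $h$ differ by $O(t^{1/2})$. Otherwise both values are $O(t^{\rho/(4k+8)})$.

Since $\sin\omega=1/\cosh(\pi x/2)$ and $|dx/d\omega|=2/(\pi\sin\omega)$, the criterion covers Lipschitz functions of $x$.

**Proof of lemma 2.** A pointwise condition can be written as $M\ge0$, where $M$ is built from polynomials by maxima and minima. Express these by absolute values. Replace each $|P|$ by $r^2$, where $r$ is a new real unknown satisfying $r^4=P^2$. Replace $M\geq0$ by $M=r^2$, with another new unknown. Only polynomial equations remain. The new unknowns can be chosen tame if the old ones are.

Extend all real unknowns to even functions on the circle. The odd quantities are then $\sin\omega$ and the imaginary parts of the filters. Split each polynomial as $P=P_0+P_1$, according to the parity of the total degree in the odd quantities. Introduce an even unknown $r$ with $r^4=\sin^2\omega$. Then $P=0$ on $(0,\pi)$ if and only if

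$$r^2P_0+\sin\omega\,P_1=0$$

on the whole circle. Every monomial now has even degree in the odd quantities.

Substitute $a=\operatorname{Re}f_a/\sin^2\omega$ for each real unknown $a$, with $f_a$ a new filter, and clear denominators. Any filter $f_a$ defines a measurable $a$. If $a$ is tame, then $a\sin^2\omega$ is even and Hölder continuous, so a bounded $f_a$ exists.

Write real and imaginary parts in terms of complex conjugates. Because of the even degree, each equation becomes $\sum_kP_k\overline{Q_k}=0$, where $P_k,Q_k$ are polynomials in $\zeta$ and the filters with rational coefficients. The left side is real. The equation is therefore equivalent to $\sum|P_k+Q_k|^2=\sum|P_k-Q_k|^2$, which has the form (b). ∎

**Proof of lemma 3.** Take two unknown filters, and let $\Phi$ and $\Psi$ be their quotients by $1-\zeta$. Impose, on $(0,\pi)$,

$$|a|\le\chi,\qquad\operatorname{Im}\Phi=a=\operatorname{Re}\Psi,\qquad b=\operatorname{Re}\Phi+\operatorname{Im}\Psi,\qquad b^4\nu^2\le1. \tag{A1}$$

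These become pointwise conditions on clearing denominators, since $|1-\zeta|^2=2-2\cos\omega$ and $\nu^2=(1-\cos\omega)/(1+\cos\omega)$.

Given $|a|\le\chi$, let $\sum_{k\ge1}s_k\sin k\omega$ and $\sum_{k\ge0}c_k\cos k\omega$ be its sine and cosine series on $(0,\pi)$. The filters $\Phi_0=\sum s_k\zeta^k$ and $\Psi_0=\sum c_k\zeta^k$ satisfy $\operatorname{Im}\Phi_0=a=\operatorname{Re}\Psi_0$. Abel summation of $\sum_k\sin k(\omega+\omega')$ gives

$$\operatorname{Re}\Phi_0+\operatorname{Im}\Psi_0=\frac1\pi\int_0^{\pi/2}a(\omega')\cot\frac{\omega+\omega'}2\,d\omega' .$$

Moreover,

$$\cot\frac{\omega+\omega'}2=\frac{1+\nu'^2}{\nu+\nu'}-\nu',\qquad d\omega'=\frac{2\,d\nu'}{1+\nu'^2}.$$

So the integral expression equals $Ka$ plus a constant. Adjust the constant term of $\Phi_0$ to make it equal $Ka$. Also

$$|Ka|\le\frac2\pi\log(1+1/\nu)\le\nu^{-1/2}.$$

Thus $\Phi_0$, $\Psi_0$, and $b=Ka$ solve (A1).

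Suppose that $a$ is tame, and let $\tilde a$ be its even or odd extension. Then $(1-\zeta)\tilde a$ is Hölder continuous on the circle, because $a$ vanishes near $\pi$. The functions $(1-\zeta)P_+\tilde a$ and $P_+((1-\zeta)\tilde a)$ differ by a constant. Hence the unknown filters $(1-\zeta)\Phi_0$ and $(1-\zeta)\Psi_0$ are Hölder continuous. Since $Ka$ is Lipschitz in $x$, the solution is tame.

Now take any solution of (A1). The function

$$|1-\zeta|^2(\Phi-\Phi_0)=(1-\bar\zeta)\cdot(1-\zeta)(\Phi-\Phi_0)$$

is square integrable, and its Fourier coefficients are real and vanish below index $-1$. It is real valued, so it is a linear combination of $1$ and $\cos\omega$. In the same way $|1-\zeta|^2(\Psi-\Psi_0)$, being purely imaginary, is a multiple of $i\sin\omega$. It follows that

$$b-Ka=k_0+k_1\nu^{-1}+k_2\nu^{-2}$$

for constants $k_0,k_1,k_2$. But $|b-Ka|\le2\nu^{-1/2}$. Letting $\nu\to\infty$ and $\nu\to0$ shows that all three constants vanish. ∎

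**Proof of lemma 4.** Take unknown filters $f,h$ and unknown constants $f_0,M$. Require that $1+\zeta h$ be outer. Using lemma 3, impose

$$f=f_0(1+\zeta h),\qquad|f|\le1,\qquad(|f|\ge1\ \text{ or }\ q\ge0),\qquad|K(\chi\operatorname{Re}f)|\le M. \tag{A2}$$

Suppose that $q<0$ near $\omega=0$. Then $|f|=1$ on an arc around $\zeta=1$, so $f_0\neq0$ and $f$ is outer. The formula $f=\pm\exp\mathcal H(\log|f|)$ continues $f$ analytically across that arc, with $f(1)=\pm1$. Thus $\chi\operatorname{Re}f\to\pm1$ as $x\to\infty$. By (6), $K(\chi\operatorname{Re}f)$ is unbounded, contrary to (A2).

For the converse, pass to a subsequence so that $\omega_n\le\omega_{n-1}/4$ for $n\ge1$, where we set $\omega_0=1$. Let $\psi\ge0$ be smooth and supported in $[1,2]$, with integral one. Put

$$\mu_n=\sqrt{\omega_{n-1}},\qquad\phi_n(\omega)=\frac{\mu_n}{\omega_n}\psi\Big(\frac{|\omega|}{\omega_n}\Big),\qquad H=\sum_{n\geq1}\mathcal H\phi_n,\qquad f=e^{-H}.$$

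Since $\sum\mu_n<\infty$, the filter $f$ is outer. It satisfies $|f|\le1$, with equality outside the given bands, and it is continuous on the closed disk except at $1$. Take $f_0=f(0)$ and $h=(f/f_0-1)/\zeta$. It remains to check tameness and the last condition in (A2).

The $k$th Fourier coefficient of $\phi_n$ is $O(\mu_n(1+|k|\omega_n)^{-3})$. Hence $(\mathcal H\phi_n)'=O(\mu_n\omega_n^{-2})$ on the circle. For $\omega\ge4\omega_n$, differentiating the kernel gives the bound $O(\mu_n\omega^{-2})$. The latter bound therefore holds for all $\omega\in(0,\pi)$. Summing gives $f'(e^{i\omega})=O(\omega^{-2})$. By the criterion above, $f$ has tame real and imaginary parts, and so does $h$.

For $0<t<1$, let $n$ be the first index with $\omega_n\le t$. Then $\phi_n$ has mass $\mu_n\ge\sqrt t$ in $(0,2t]$. On that interval the Poisson kernel at the point $1-t$ is at least $1/(9t)$. Hence

$$0<f(1-t)\le\exp\Big(-\frac1{18\pi\sqrt t}\Big),$$

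and $f(r)/(1-r)$ is integrable on $(-1,1)$.

Apply Cauchy's theorem to $f(\zeta)/(1-\zeta)$ on the upper half disk with the set $|1-\zeta|\le|1-e^{i\omega}|$ removed. As $\omega\to0$, the integral along the real segment stays bounded. The integral along the small arc is at most $\pi$ in modulus. On the unit circle,

$$\frac{d\zeta}{1-\zeta}=-\frac12\Big(\cot\frac{\omega'}2+i\Big)d\omega' .$$

Therefore $\int_\omega^\pi\operatorname{Re}f\,\cot(\omega'/2)\,d\omega'$ is bounded in $\omega$. Since $\cot\omega'-\frac12\cot(\omega'/2)$ is bounded on $(0,\pi/2)$, so is

$$\int_0^x\chi\operatorname{Re}f\,dy=\frac2\pi\int_\omega^{\pi/2}\operatorname{Re}f\,\cot\omega'\,d\omega'\qquad(x\ge0).$$

By (6), $K(\chi\operatorname{Re}f)$ is bounded, and a large $M$ completes the solution. ∎
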